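# Exact Target Error Bounds for Asymmetrically-Relaxed Distribution Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-adversarial methods fit the source labels while aligning source and target encodings. Wu, Winston, Kaushik and Lipton (2019) bounded the resulting target error under a connectedness assumption, and later work obtained related bounds from expansion. These conditions are sufficient, but they do not say how large the error can be on a given problem. We determine the worst-case target error of Lipschitz encoders for every binary problem, including problems with disjoint supports. For randomized encoders it is given by a matching formula in the input space. For deterministic encoders and sufficiently relaxed alignment, a single matching problem decides whether a proposed linear bound is valid. As consequences, we delete two of the four terms in the bound of Wu et al. for atomless targets, and we sharpen the expansion bound of Cai et al. (2021) for exact source labels. We also make the connectedness requirement label-free and find the minimax rate in the source and target sample sizes.

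## 1 Introduction

A classifier is often used on data unlike the data it was trained on. In *unsupervised domain adaptation*, the learner must prepare for this using labeled source examples and unlabeled target examples. A popular strategy is to learn an encoder under which the two domains look alike (Ganin et al., 2016). Its usual justification, the bound of Ben-David et al. (2010), has an unobservable term that depends on the encoder, and training can make that term large (Zhao et al., 2019; Johansson et al., 2019).

Wu et al. (2019) asked for guarantees that combine observable properties of the model with assumptions on the data alone. They required the latent density ratio of target to source to be at most $1+\beta$, up to an exceptional set. For Lipschitz encoders they proved

$$\mathcal E_T\le(1+\beta)\mathcal E_S+3\delta_1+2(1+\beta)\delta_2+\delta_3. \tag{1}$$

Here $\delta_1$ measures misalignment, $\delta_2$ the source mass that violates a margin, and $\delta_3$ the target mass that can be disconnected from the source. They left disjoint domains as an open direction. Later guarantees of this kind rest on expansion (Wei et al., 2021; Cai et al., 2021; Lang et al., 2024). To our knowledge, none of these results has a converse that applies to each individual pair of domains.

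In this paper we prove a bound that has such a converse. Our contributions are the following.

- We determine the worst-case target error for every pair of domains, and give its convex relaxation as a matching formula (Theorem 4.3).
- Under the hypotheses of (1), we prove $\mathcal E_T\le(1+\beta)\mathcal E_S+\delta_3$ for atomless targets, with equality in examples (Corollary 4.4).
- We identify a *relay condition* that implies a linear error bound. It is also necessary when the classes are separated and $\beta$ is large enough (Corollary 4.6). Expansion is a special case, in which we improve the bound of Cai et al. for exact source labels by a factor of at least six.
- We characterize when zero training loss forces zero target error, whether or not the supports meet (Corollary 4.8).
- We prove matching upper and lower finite-sample bounds under the relay condition (Theorem 6.1).

Proofs are in Appendix A.

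## 2 Preliminaries

The input space $(\mathcal X,d)$ is a complete separable metric space, and all sets and maps are Borel. We write $|\mu|$ for the total mass of a measure and $W^r=\{x:d(x,W)<r\}$. By convention $d(x,\emptyset)=\infty$ and $\sup\emptyset=-\infty$.

**Unsupervised domain adaptation.** Let $P$ and $Q$ be the source and target distributions, and let $f:\mathcal X\to\{0,1\}$ be the labeling function. Let $P_k,Q_k$ be the unnormalized restrictions of $P,Q$ to $\{f=k\}$, and let $\rho_k=|P_k|$. A *model* consists of an encoder $\phi$ into a metric space $\mathcal Z$ and a classifier $h:\mathcal Z\to\{0,1\}$. Its errors are $\mathcal E_S=P(h\circ\phi\ne f)$ and $\mathcal E_T=Q(h\circ\phi\ne f)$, and its latent distributions are $P^\phi$ and $Q^\phi$. We fix $L,\Delta>0$ and $\beta\ge0$, and put

$$r=\Delta/L,\qquad \kappa=1+\beta,\qquad \omega_k=\min\{1,\kappa\rho_k\}.$$

We call $\omega_k$ the *capacity* of class $k$. The capacities are *slack* if $\omega_0=\omega_1=1$, as happens for a balanced source with $\beta\ge1$.

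**The bound of Wu et al.** Their Theorem 4.3 derives (1) from four hypotheses.

- **(H1)** $\phi$ is $L$-Lipschitz.
- **(H2)** There is $B\subset\mathcal Z$ with $Q^\phi(B)\ge1-\delta_1$ on which $Q^\phi\le\kappa P^\phi$.
- **(H3)** There are $C_k\subset\{f=k\}$ with $P(C_0\cup C_1)\ge1-\delta_2$ whose images under $\phi$ are at distance at least $\Delta$.
- **(H4)** Whenever $P(B_S)\ge1-\delta_2$ and $Q(B_T)\ge1-\delta_1-\kappa\delta_2$, there is $C_T\subset B_T$ with $Q(C_T)\ge1-\delta_3$ and the following property. Each $x\in C_T$ is joined, by a finite chain in $C_T$ with steps shorter than $r$, to some $x'\in C_T\cap B_S$ with $f(x')=f(x)$.

**Cuts and matchings.** An *$r$-cut*, or simply a *cut*, is a pair $A=(A_0,A_1)$ of subsets of $\mathcal X$ with $d(x,x')\ge r$ on $A_0\times A_1$. Its *gap* is $A_\bot=\mathcal X\setminus(A_0\cup A_1)$. The classes are *$r$-separated* if there is a cut such that $A_k$ carries $P_k+Q_k$ for both $k$.

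A *matching* of finite measures $\mu_0,\mu_1$ is a measure on $\{(x,x'):d(x,x')<r\}$ whose marginals are at most $\mu_0$ and $\mu_1$. Let $M_r(\mu_0,\mu_1)$ be the supremum of the masses of matchings. On a finite space this is a maximum flow. We use the following form of a classical duality (Strassen, 1965; Kellerer, 1984).

**Lemma 2.1.** We have
$$\max_{A\text{ a cut}}\,[\mu_0(A_0)+\mu_1(A_1)]=|\mu_0|+|\mu_1|-M_r(\mu_0,\mu_1).$$
Equivalently, $|\mu_0|-M_r(\mu_0,\mu_1)=\max_W[\mu_0(W)-\mu_1(W^r)]$.

## 3 A Motivating Scenario

We first show that (1) can be vacuous on problems where relaxed alignment always succeeds.

**Proposition 3.1.** If $P$ and $Q$ are mutually singular, then (H4) forces $\delta_3\ge1$.

Indeed, we may choose $B_S$ and $B_T$ disjoint, and then $C_T$ must be empty.

**Proposition 3.2.** Let $(\rho_0,\rho_1)=(0.6,0.4)$ and $\beta=1/4$. Suppose that $Q_0$ and $Q_1$ have masses $0.7$ and $0.3$, and that each is carried by a set of diameter less than $r$. If a model satisfies (H1)–(H3) and $\delta:=\delta_1+\kappa(\delta_2+\mathcal E_S)<0.2$, then $\mathcal E_T\le\delta$.

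Here the target may lie arbitrarily far from the source, so neither connectedness nor expansion explains the guarantee. It holds because every wrong assignment of the two target clusters exceeds a capacity.

**Relaying mass through the target.** A second mechanism is geometric. Place points $x_0,\dots,x_n$ of one class on a line, with spacing slightly less than $r$. Let the source sit at $x_0$ and let the target be uniform on the other points. If the encoder maps every point into one of two latent regions $\Delta$ apart, the label of $x_0$ reaches all of them. If it leaves $x_1$ between the regions, at a cost of $1/n$ in alignment, it can mislabel the rest.

The amplification factor $n$ is also the load on $x_1$, relative to its own mass, when all target mass is routed to the source in short steps. The next section shows that this agreement between amplification and load is a general duality.

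## 4 Bounding the Target Domain Error

### 4.1 An exact bound

We describe a model by three numbers, none of which involves target labels.

**Construction 4.1.** A model *has constants* $(\sigma,\delta,\tau)$ if $\phi$ is $L$-Lipschitz and there are *cores* $Z_0,Z_1\subset\mathcal Z$, at distance at least $\Delta$, with these properties.

1. (*Source margin.*) $P(\phi(x)\notin Z_{f(x)})\le\sigma$.
2. (*Alignment of the cores.*) $1-\sum_k\min\{Q^\phi(Z_k),\omega_k\}\le\delta$.
3. (*Agreement with the cores.*) $\sum_kQ^\phi(Z_k\cap\{h\ne k\})\le\tau$.

A *randomized* model draws $\phi$, independently of $x$, from finitely many $L$-Lipschitz maps, as dropout does. Its cores and classifier are fixed, and all probabilities include the draw. Models are deterministic unless we say otherwise.

Property 2 asks only that the target fit into the cores within their capacities. Section 5 shows that the usual relaxed distances control it. We next define quantities that depend on the data alone.

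**Definition 4.2.** For a cut $A$, let
$$e(A)=1-\sum_kQ_k(A_k),\qquad s(A)=1-\sum_kP_k(A_k),\qquad m(A)=1-\sum_k\min\{Q(A_k),\omega_k\},$$
and put
$$\Lambda(\sigma,\delta)=\sup\{e(A):s(A)\le\sigma,\ m(A)\le\delta\}.$$
For $a,b\ge0$ and $\pi\in[0,b]^2$, let $\mu_k$ be the positive part of the signed measure $\pi_kQ+aP_k-Q_k$, and put
$$\Gamma(a,b,\pi)=1-a-b+\sum_k\big[(b-\pi_k)\omega_k+|\mu_k|\big]-M_r(\mu_0,\mu_1).$$

**Theorem 4.3.** The following statements hold for every $(P,Q,f)$.

**(a)** Every model with constants $(\sigma,\delta,\tau)$ satisfies
$$\mathcal E_T\le\tau+\Lambda(\sigma,\delta).$$
The supremum of $\mathcal E_T$ over models with constants $(\sigma,\delta,0)$ equals $\Lambda(\sigma,\delta)$.

**(b)** Every deterministic or randomized model with constants $(\sigma,\delta,\tau)$ satisfies
$$\mathcal E_T\le\tau+\inf_{a,b\ge0,\ \pi\in[0,b]^2}\big\{a\sigma+b\delta+\Gamma(a,b,\pi)\big\}.$$
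The supremum of $\mathcal E_T$ over randomized models with constants $(\sigma,\delta,0)$ equals this infimum.

**(c)** Let the capacities be slack, and let $a\ge0$ and $b\ge1$. The inequality
$$\mathcal E_T\le\tau+a\sigma+b\delta+\eta \tag{2}$$
holds for all deterministic models and all their constants if and only if
$$\eta\ge b-M_r\big(bQ-Q_0+aP_0,\ bQ-Q_1+aP_1\big).$$

Part (a) reduces encoders to cuts. Parts (b) and (c) replace the search over cuts by a matching problem, so that one matching certifies a bound for all encoders. The theorem makes no assumption of overlap, connectedness or class separation.

In the original parameters we obtain the following.

**Corollary 4.4.**

**(a)** Under (H1)–(H3), $\mathcal E_T\le\Lambda(\sigma,\delta_1+\kappa\sigma)$, where $\sigma=\delta_2+\mathcal E_S$.

**(b)** Under (H1)–(H4), $\mathcal E_T\le\kappa\mathcal E_S+\delta_1+\kappa\delta_2+\delta_3$. If $Q$ is atomless, then
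$$\mathcal E_T\le(1+\beta)\mathcal E_S+\delta_3,$$
and equality can hold with both terms positive.

**(c)** Suppose $\kappa(\min_k\rho_k-\sigma)>1$ and $\Lambda(\sigma,\delta)\ge0$. For every small $\varepsilon>0$, some model with $\mathcal Z=(\mathbb R^2,\|\cdot\|_\infty)$ and linear $h$ satisfies (H1)–(H3) with
$$\delta_1=\delta+\varepsilon,\qquad \mathcal E_S\le\delta_2=\sigma+\varepsilon,\qquad \mathcal E_T\ge\Lambda(\sigma,\delta)-\varepsilon.$$

Thus $\Lambda$ also governs the original class of models. Apart from $\varepsilon$, parts (a) and (c) agree when $\sigma=0$. Otherwise they differ by $O(\kappa\sigma)$ in the arguments of $\Lambda$.

### 4.2 A necessary and sufficient condition

Matching within each class gives a simple replacement for (H4).

**Assumption 4.5.** (*Relay condition.*) For constants $a\ge0$, $b\ge1$ and $\eta\ge0$,
$$\sum_kM_r\big(bQ_k,\ (b-1)Q_k+aP_k\big)\ge b-\eta.$$

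Each unit of target mass sends out $b$ units and may receive $b-1$. The surplus travels in short steps until the source absorbs it, at a rate of at most $a$ per unit of source mass. An amount $\eta$ may remain undelivered.

**Corollary 4.6.**

**(a)** Under Assumption 4.5, every cut satisfies
$$e(A)\le a\,s(A)+b\,Q(A_\bot)+\eta, \tag{3}$$
and every model satisfies (2).

**(b)** If the capacities are slack and the classes are $r$-separated, then (2) holds for all models only if Assumption 4.5 holds.

**(c)** For every $(P,Q,f)$, every $a\ge0$ and every $b\ge1$, inequality (2) holds with
$$\eta=\big[b-M_r(bQ,(b-1)Q+aP)\big]+M_r(aP_0+bQ_0,\ aP_1+bQ_1).$$

The bracket in (c) depends only on the unlabeled distributions. The last term is the only one that involves target labels. It does not depend on the model, and it vanishes for $r$-separated classes. So connectedness, which was unobservable in (H4), can be read from the marginals.

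The case $b=1$ includes a bounded density ratio $Q\le aP$, as well as class-conditional shifts of less than $r$ in the $W_\infty$ distance. Larger $b$ allows labels to travel further.

**Proposition 4.7.** Assumption 4.5 holds with $\eta=0$ in each of the following cases.

**(a)** (*Expansion.*) The data are carried by finitely many disjoint sets $X_i$, each with a single label, and $0<Q(X_i)\le R\,P(X_i)$. For some $c>1$, the measures $U_i=\frac12(P(\cdot|X_i)+Q(\cdot|X_i))$ satisfy
$$U_i(W^r)\ge\min\{c\,U_i(W),1\}\quad\text{whenever }W\subset X_i,\ U_i(W)\le\tfrac12.$$
Then we may take $b=c/(c-1)$ and $a=Rb$.

**(b)** (*Isoperimetry and partial contact.*) There are $\alpha,\xi\in(0,1]$ and $R>0$ such that each class with $|Q_k|>0$ satisfies $M_r(Q_k,RP_k)\ge\alpha|Q_k|$, and $\bar Q_k=Q_k/|Q_k|$ satisfies
$$\bar Q_k(W^r\setminus W)\ge\xi\,\bar Q_k(W^r)\,(1-\bar Q_k(W))\quad\text{for all }W.$$
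Then we may take $a=R/\alpha$ and $b=1/(\xi\alpha)$. A Gaussian with identity covariance on an affine subspace of Euclidean space has $\xi=1-\exp(-r\sqrt{2/\pi})$, in any dimension.

Case (b) includes Gaussian domains on parallel subspaces less than $r$ apart, for which (1) is vacuous.

Case (a) is the assumption of Cai et al. (2021), with open balls of radius $r/2$ in a normed space as the perturbation sets. They fit a teacher on the source, subject to a bound $\zeta$ on the $\frac12(P+Q)$-mass of points whose ball is not classified consistently. For an exact teacher, their Theorem 2.1 gives
$$\mathcal E_T\le8R\zeta\max\Big\{\frac{c+1}{c-1},3\Big\}.$$

To compare, let $A_k$ be the set of points whose whole ball receives label $k$. This is a cut. Their classifier has zero source error in this setting, so $s(A)=P(A_\bot)$. Since $R\ge1$, inequality (3) gives
$$\mathcal E_T\le\frac c{c-1}\big(Q(A_\bot)+R\,P(A_\bot)\big)\le\frac{2c}{c-1}R\zeta.$$
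This is smaller by a factor of at least six for every $c>1$. Moreover, the shift ratio $R$ no longer multiplies the target inconsistency. The proofs of (3) and Proposition 4.7 apply unchanged to any finite number of classes.

### 4.3 When the target domain classifier is perfect

Let $V_1,V_2,\dots$ be the components of the support of $P+Q$ under chains with steps shorter than $r$. Call a labeling $(y_j)$ of the components *feasible* if $f=y_j$ holds $P$-almost everywhere on each $V_j$, and $\sum_{j:y_j=k}Q(V_j)\le\kappa\rho_k$ for both $k$.

**Corollary 4.8.** For every $\beta\ge0$, the supremum of $\mathcal E_T$ over models satisfying (H1)–(H3) with $\mathcal E_S=\delta_1=\delta_2=0$ equals
$$\sup_{y\text{ feasible}}\ \sum_jQ(V_j\cap\{f\ne y_j\}).$$

This answers the question about disjoint domains for the class of all $L$-Lipschitz encoders. Success is guaranteed exactly when short chains and capacities together exclude every wrong labeling.

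The formula contains the subset-sum problem: take isolated target points of class 0, far from the source, with $\kappa\rho_0\ge1$. We therefore do not expect a maximum-flow formula for $\Lambda$ itself.

## 5 Asymmetrically-relaxed distances

Training minimizes a relaxed distance, so we relate $\delta$ to the three types proposed by Wu et al. Let $p,q$ be densities of $P^\phi,Q^\phi$ with respect to a common measure, and define the *excess mass*
$$\mathrm{Ex}=\sup_F\,[Q^\phi(F)-\kappa P^\phi(F)]=\int(q-\kappa p)_+ .$$
Hypothesis (H2) gives $\mathrm{Ex}\le\delta_1$.

**$f$-divergence.** Let $g(u)=u\log u-(1+u)\log(1+u)$. Let $\psi$ be $g$ minus its tangent at $1/\kappa$ for $u\le1/\kappa$, and zero for $u>1/\kappa$. The relaxed Jensen–Shannon divergence is $D_\beta=\mathbb E_{Q^\phi}\psi(p/q)$.

**Wasserstein distance.** $W_\beta$ is the infimum of the expected latent distance over couplings whose first marginal is $Q^\phi$ and whose second marginal is at most $\kappa P^\phi$.

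**Reweighting distance.** $T_\beta$ is the infimum of the total variation distance from $Q^\phi$ to a probability measure that is at most $\kappa P^\phi$.

**Proposition 5.1.** Suppose the cores satisfy property 1 of Construction 4.1.

**(a)** Property 2 holds with $\delta=\mathrm{Ex}+\kappa\sigma$.

**(b)** $\mathrm{Ex}\le T_\beta$ and $\mathrm{Ex}\le\sqrt{2(1+\kappa)D_\beta}$.

**(c)** For $0<t<\Delta/2$, the open $t$-neighborhoods of the cores are at distance at least $\Delta-2t$. They satisfy properties 1 and 2 with $\delta=W_\beta/t+\kappa\sigma$.

Theorem 4.3 therefore bounds the target error in terms of each of these objectives. For $W_\beta$ it is applied at the scale $(\Delta-2t)/L$.

## 6 Finite samples

The constants $a$ and $b$ also determine how much data of each kind is needed. Suppose $\mathcal X$ has a partition into $N$ cells of diameter at most $r$. Let $\mathcal P(a,b,\eta)$ be the set of problems on $\mathcal X$ that satisfy Assumption 4.5 at scale $r$ and have $3r$-separated classes. The learner receives $n_S$ labeled source points and $n_T$ unlabeled target points, all independent.

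An *interpolating learner* returns an $L$-Lipschitz encoder and cores at distance at least $3\Delta$. Each source sample must map into the core of its label, and each target sample into some core. The learner predicts by the nearest core. Such a model exists almost surely: take $\phi=L\min\{d(\cdot,A_0),3r\}$ for a $3r$-cut $A$ that separates the classes.

**Theorem 6.1.**

**(a)** On $\mathcal P(a,b,\eta)$, every interpolating learner satisfies
$$\mathbb E\,\mathcal E_T\le\eta+N\Big(\frac a{n_S}+\frac b{n_T}\Big).$$

**(b)** There is a universal $c_0>0$ with the following property. For $a\ge2$, $b\ge4$, $\eta\in[0,1]$ and $N\ge10$, there is an $N$-point space on which every learning algorithm satisfies
$$\sup_{\mathcal P(a,b,\eta)}\mathbb E\,\mathcal E_T\ge c_0\min\Big\{1,\ \eta+N\Big(\frac a{n_S}+\frac b{n_T}\Big)\Big\}.$$

So interpolation is minimax optimal up to a constant, and it needs no knowledge of $a$, $b$ or $\eta$.

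## 7 Related work

Our starting point is Wu et al. (2019). We take from them relaxed alignment, the distinction between observable and model-independent quantities, and the idea that a Lipschitz encoder cannot carry a short chain across a latent margin. Later work on relaxed alignment includes support alignment (Tong et al., 2022), localized discrepancies (Dhouib and Maghsudi, 2022), and partial or reweighted transport (Naram et al., 2025; Koç et al., 2026). The excess mass of Section 5 is a case of the discrepancy of Dhouib and Maghsudi. On learned features, their bounds and those of Naram et al. keep an unobservable term that depends on the encoder.

The closest model-independent results use expansion (Balcan et al., 2004; Wei et al., 2021; Cai et al., 2021; Lang et al., 2024). Wei et al. already derived expansion from Gaussian isoperimetry, and Lang et al. showed how to check expansion statistically. These papers also treat noisy teachers, and Lang et al. treat restricted hypothesis classes and average-case robustness. We do not cover those extensions. By Lemma 2.1, the relay condition is itself an expansion inequality, and our contribution is to identify the form that is also necessary. Shifts that are small in $W_\infty$ were studied by Kumar et al. (2020).

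Bhagoji et al. (2019) and Pydi and Jog (2020) used the duality of Lemma 2.1 to compute the *best* adversarial risk on one distribution. The last term of Corollary 4.6(c) is a weighted version of their quantity. We apply the duality to different measures in order to compute the *worst* error under a change of distribution. The missing-mass estimate in Theorem 6.1(a) is standard, and Ben-David and Urner (2014) used it for adaptation under bounded weight ratios.

## 8 Conclusions

We have determined how large the target error can be for a Lipschitz encoder that separates the source classes and aligns the target with them. The answer depends on the capacities of the classes and on how target mass can be relayed to the source. Our converses concern binary labels and range over all Lipschitz encoders, so a particular architecture or training procedure may do better. Exact bounds for restricted encoders, and for more than two classes, remain open.

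## A Proofs

We begin with a standard compactness argument.

**Lemma A.1.** Let $\nu$ be a finite measure, and let $A^n$ be $r_n$-cuts with $r_n\to r$. There are a subsequence and $r$-cuts $(A^{(t)})_{0<t<1}$ such that
$$\mu(A^n_k)\to\int_0^1\mu(A^{(t)}_k)\,dt$$
for both $k$ and every measure $\mu\le\nu$.

*Proof.* Pass to a subsequence along which the pairs of indicators converge weakly in $L^2(\nu)^2$. By Mazur's lemma, there are convex combinations $(v_0^j,v_1^j)$ of the terms with $n\ge j$ that converge in norm to the same limit. After passing to a subsequence in $j$, they converge almost everywhere.

Define $v_k=\liminf_jv_k^j$ at every point. Then $\mu(A_k^n)\to\int v_k\,d\mu$. If $d(x,x')<r$, then $v_0^j(x)+v_1^j(x')\le1$ for all large $j$, so $v_0(x)+v_1(x')\le1$. Hence $A^{(t)}=(\{v_0>t\},\{v_1>1-t\})$ is a cut, and $\int_0^1\mu(A_k^{(t)})\,dt=\int v_k\,d\mu$. ∎

**Proof of Lemma 2.1.** A matching gives no mass to $A_0\times A_1$. So every cut satisfies
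$$M_r(\mu_0,\mu_1)\le\mu_0(A_0^c)+\mu_1(A_1^c). \tag{4}$$

For the converse, fix $0<\varepsilon<r/2$. Choose finitely many disjoint cells $D_i$ of diameter at most $\varepsilon$ that cover all but $\varepsilon$ of $\mu_0+\mu_1$. Call $(i,j)$ adjacent if $d<r$ on all of $D_i\times D_j$.

The max-flow min-cut theorem gives weights $w_{ij}\ge0$ on adjacent pairs, with row sums at most $\mu_0(D_i)$ and column sums at most $\mu_1(D_j)$. It also gives index sets $I_0,I_1$ with no adjacent pair in $I_0\times I_1$, such that
$$\sum w_{ij}=\sum_{i\notin I_0}\mu_0(D_i)+\sum_{j\notin I_1}\mu_1(D_j).$$

The measure $\sum_{w_{ij}>0} w_{ij}\,\mu_0(\cdot|D_i)\otimes\mu_1(\cdot|D_j)$ is a matching, so $\sum w_{ij}\le M_r$. The sets $A_k=\bigcup_{i\in I_k}D_i$ form an $(r-2\varepsilon)$-cut with
$$\mu_0(A_0)+\mu_1(A_1)\ge|\mu_0|+|\mu_1|-M_r-\varepsilon.$$
Let $\varepsilon\to0$ and apply Lemma A.1 to obtain an $r$-cut with equality in (4).

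The second form follows because the best choice of $A_1$ for $A_0=W$ is the complement of $W^r$. ∎

Below, $u_F(x)=L\min\{d(x,F),r\}$. This function is $L$-Lipschitz, vanishes on $F$, and equals $\Delta$ outside $F^r$.

**Proof of Theorem 4.3.**

*(a)* Given a model, put $A_k=\phi^{-1}(Z_k)$. This is a cut by the Lipschitz property, and $s(A)\le\sigma$ and $m(A)\le\delta$. A misclassified point either lies outside $A_{f(x)}$ or is counted in property 3. Therefore
$$\mathcal E_T\le\tau+e(A), \tag{5}$$
which gives the upper bound.

Conversely, fix a cut $A$ and $\varepsilon>0$. By inner regularity, there are compact sets $K_k\subset A_\bot\cap\{f=1-k\}$ with $Q(K_0\cup K_1)\ge Q(A_\bot)-\varepsilon$. Give $\mathbb R^3$ the maximum norm and coordinates $(z_0,z_1,z_2)$, and define
$$\phi=(u_{K_0},u_{K_1},u_{A_0}),\qquad Z_k=\{z_0>0,\ z_1>0,\ z_2=k\Delta\}.$$
Let $h=1$ on $Z_1\cup\{z_1=0\}$ and $h=0$ elsewhere.

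The encoder is $L$-Lipschitz, the cores are $\Delta$ apart, and $h=k$ on $Z_k$. Since $K_0,K_1$ are closed and disjoint from $A_0\cup A_1$, we have $\phi(A_k)\subset Z_k$. So the model has constants $(s(A),m(A),0)$. It predicts $k$ on $A_k\cup K_k$, and thus
$$\mathcal E_T\ge Q_1(A_0)+Q_0(A_1)+Q(K_0\cup K_1)\ge e(A)-\varepsilon. \tag{6}$$

*(b)* Let $\mathcal V\subset[0,1]^4$ be the set of vectors $(e(A),s(A),Q(A_0),Q(A_1))$ over all cuts, and let $\mathcal K$ be its convex hull. By Lemma A.1 with $\nu=P+Q$, each point of $\overline{\mathcal V}$ is the mean of a $\mathcal V$-valued random vector. In finite dimension such a mean lies in $\mathcal K$. Hence $\mathcal K=\operatorname{conv}\overline{\mathcal V}$ is compact. Put
$$e^*=\sup\Big\{e:(e,s,q_0,q_1)\in\mathcal K,\ s\le\sigma,\ 1-\sum_k\min\{q_k,\omega_k\}\le\delta\Big\}.$$

Averaging (5) over the encoder shows that $\mathcal E_T\le\tau+e^*$ for randomized models. The models built in (a) all share the same cores and classifier. Mixing them and using (6) shows that $e^*$ is the supremum when $\tau=0$.

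To compute $e^*$, consider
$$\mathcal L=e+a(\sigma-s)+b(\delta-1)+\sum_k\big[\pi_kq_k+(b-\pi_k)\omega_k\big].$$
The minimum of the last sum over $\pi\in[0,b]^2$ is $b\sum_k\min\{q_k,\omega_k\}$. So $\inf_{a,b,\pi}\mathcal L$ equals $e$ at points that satisfy both constraints, and $-\infty$ elsewhere.

The function $\mathcal L$ is continuous and affine in each group of variables. The set $\mathcal K$ is compact and convex, and the multipliers range over a convex set. The minimax theorem (Sion, 1958) therefore gives $e^*=\inf_{a,b,\pi}\max_{\mathcal K}\mathcal L$.

At the vector of a cut $A$,
$$\mathcal L=a\sigma+b\delta+1-a-b+\sum_k(b-\pi_k)\omega_k+\sum_k(\pi_kQ+aP_k-Q_k)(A_k).$$
Intersecting each $A_k$ with the positive set of its signed measure leaves a cut. So the maximum of the last sum over cuts is $\max_A\sum_k\mu_k(A_k)$. By Lemma 2.1, $\max_{\mathcal K}\mathcal L=a\sigma+b\delta+\Gamma(a,b,\pi)$.

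*(c)* With slack capacities, $m(A)=Q(A_\bot)$. By (5) and (6), inequality (2) holds for all models exactly when $\eta\ge\sup_A[e(A)-as(A)-bQ(A_\bot)]$. The measures $\mu_k=bQ-Q_k+aP_k$ are nonnegative, their masses sum to $2b-1+a$, and
$$e(A)-as(A)-bQ(A_\bot)=1-a-b+\mu_0(A_0)+\mu_1(A_1).$$
By Lemma 2.1, the supremum is $b-M_r(\mu_0,\mu_1)$. ∎

**Proof of Proposition 5.1.**

*(a)* For $J\subset\{0,1\}$, let $F_J=\mathcal Z\setminus\bigcup_{k\notin J}Z_k$ and $\rho_J=\sum_{k\in J}\rho_k$. Since $Q^\phi(Z_k)\le1$,
$$1-\sum_k\min\{Q^\phi(Z_k),\omega_k\}=\max_J\,[Q^\phi(F_J)-\kappa\rho_J]. \tag{7}$$
A source point mapped into $F_J$ has its label in $J$ or violates property 1. So $P^\phi(F_J)\le\rho_J+\sigma$, and (7) is at most $\mathrm{Ex}+\kappa\sigma$.

*(b)* If $\nu\le\kappa P^\phi$, then $Q^\phi(F)-\kappa P^\phi(F)\le Q^\phi(F)-\nu(F)$. This gives $\mathrm{Ex}\le T_\beta$.

On $(0,1/\kappa]$ we have $g''(u)=1/(u(1+u))\ge\kappa^2/(1+\kappa)$. Hence $\psi(u)\ge(1-\kappa u)_+^2/(2(1+\kappa))$. Since $\mathbb E_{Q^\phi}(1-\kappa p/q)_+=\mathrm{Ex}$, Jensen's inequality gives the second bound.

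*(c)* The triangle inequality gives the distance between the enlarged cores, and enlarging the cores preserves property 1. Define $F'_J$ from the enlarged cores. Under an admissible coupling, a point of $F'_J$ either moves by at least $t$ or lands in $F_J$. Thus $Q^\phi(F'_J)\le W_\beta/t+\kappa(\rho_J+\sigma)$. Now apply (7) to the enlarged cores. ∎

**Proof of Corollary 4.4.**

*(a)* Take the cores $\overline{\phi(C_k)}\cap\{h=k\}$. Property 1 holds with $\sigma=\delta_2+\mathcal E_S$, and $\tau=0$. Apply Proposition 5.1(a) and Theorem 4.3(a).

*(b)* Now take $Z_k=\overline{\phi(C_k)}$ and $A_k=\phi^{-1}(Z_k)$. Let $\tau$ be the left side of property 3, and let $\bar\delta=\delta_1+\kappa\delta_2$. Apply $Q^\phi(F)\le\kappa P^\phi(F)+\delta_1$ to the complements of $Z_0\cup Z_1$ and of $\bigcup_k(Z_k\cap\{h=k\})$. This gives
$$Q(A_\bot)\le\bar\delta,\qquad Q(A_\bot)+\tau\le\bar\delta+\kappa\mathcal E_S. \tag{8}$$

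Let $G=\{x:x\in A_{f(x)}\}$, so that $P(G)\ge1-\delta_2$ and $Q(G)=1-e(A)$. Take any $E\subset G$ with $Q(E)\le\bar\delta-Q(A_\bot)$, and apply (H4) with $B_S=G$ and $B_T=(A_0\cup A_1)\setminus E$.

A chain in $B_T$ with steps shorter than $r$ stays in one $A_k$. If it joins $x$ to $x'\in G$ with $f(x)=f(x')$, then $k=f(x)$. Hence $C_T\subset G\setminus E$, and
$$e(A)+Q(E)\le\delta_3.$$

Taking $E=\emptyset$ and using (5) and (8) proves the first bound. If $Q$ is atomless, choose $Q(E)=\min\{Q(G),\bar\delta-Q(A_\bot)\}$. If the minimum is $Q(G)$, then $\delta_3\ge1$ and there is nothing to prove. Otherwise $e(A)\le\delta_3-\bar\delta+Q(A_\bot)$, and (5) and (8) give $\mathcal E_T\le\kappa\mathcal E_S+\delta_3$.

For equality, take $\varepsilon,t>0$ with $\kappa\varepsilon+t<1$. Use uniform measures on three real intervals that are at least $r$ apart.

| Interval | Label | Source mass | Target mass |
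|---|---|---|---|
| $I_1$ | 1 | $\varepsilon$ | $\kappa\varepsilon$ |
| $I_2$ | 0 | $1-\varepsilon$ | $1-\kappa\varepsilon-t$ |
| $I_3$ | 1 | $0$ | $t$ |

Let $\phi=u_{I_2\cup I_3}$ and $h\equiv0$. Then (H1)–(H3) hold with $\delta_1=\delta_2=0$. Hypothesis (H4) holds with $\delta_3=t$, by taking $C_T=B_S\cap B_T\cap(I_1\cup I_2)$. The errors are $\mathcal E_S=\varepsilon$ and $\mathcal E_T=\kappa\varepsilon+t$.

*(c)* Let $\varepsilon$ be small enough that $\kappa(\rho_k-\sigma-\varepsilon)>1$ for both $k$. Choose a cut with $s(A)\le\sigma$, $m(A)\le\delta$ and $e(A)\ge\Lambda(\sigma,\delta)-\varepsilon/2$. Shrink its sides to compact sets so that $s$ and $m$ increase by at most $\varepsilon$. This does not decrease $e$.

Choose $K_0,K_1$ as in the proof of Theorem 4.3(a), with tolerance $\varepsilon/2$. The sets $F_k=A_k\cup K_k$ are compact, nonempty and disjoint, so they are at some distance $\ell>0$. Define
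$$\phi(x)=\Big(u_{A_0}(x),\ L\min\{d(x,F_0),\ell\}-L\ell/2\Big),$$
and let $h$ indicate that the second coordinate is positive. The model predicts $k$ on $F_k$. Hence $\mathcal E_T\ge\Lambda(\sigma,\delta)-\varepsilon$ and $\mathcal E_S\le\sigma+\varepsilon$.

The encoder is $L$-Lipschitz and collapses $A_0,A_1$ to two points at distance at least $\Delta$. So (H3) holds with $C_k=A_k\cap\{f=k\}$. Each of the two points has source mass at least $\rho_k-\sigma-\varepsilon>1/\kappa$, and together they have target mass at least $1-\delta-\varepsilon$. They form the set $B$ of (H2). ∎

**Proof of Proposition 3.2.** The capacities are $(0.75,0.5)$. Let $T_k$ be a set of diameter less than $r$ that carries $Q_k$. It meets at most one side of any cut $A$.

If $T_0$ meets $A_1$, then $Q(A_0)\le0.3$, so $m(A)\ge1-0.3-0.5=0.2$. If $T_0$ does not meet $A_1$ but $T_1$ meets $A_0$, then $Q(A_1)=0$, so $m(A)\ge0.25$.

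Hence $m(A)<0.2$ implies $e(A)=Q(A_\bot)\le m(A)$. Corollary 4.4(a) completes the proof. ∎

**Proof of Corollary 4.6.** Write $\nu_k=(b-1)Q_k+aP_k$.

*(a)* Let $W_k=\bigcup_{j\ne k}A_j$. Then $(W_k,A_k)$ is a cut, and $\sum_kQ_k(W_k)=e(A)-Q(A_\bot)$. Summing (4) over $k$ gives
$$b-\eta\le\sum_k\big[bQ_k(W_k^c)+\nu_k(A_k^c)\big]=b\big(1-e(A)+Q(A_\bot)\big)+(b-1)e(A)+as(A).$$
This is (3). Since $Q(A_\bot)\le m(A)$, inequality (5) yields (2).

*(b)* Let $(X_0,X_1)$ be a cut that separates the classes. Every matching in Theorem 4.3(c) is carried by $(X_0\times X_0)\cup(X_1\times X_1)$. On $X_k$, the two measures being matched are $bQ_k$ and $\nu_k$, in some order. So the matching value is $\sum_kM_r(bQ_k,\nu_k)$, and Theorem 4.3(c) gives the claim.

*(c)* Let $\eta_0$ be the bracket in the statement, and let $\eta_1$ be the last term. Lemma 2.1, applied to the measures $aP_k+bQ_k$, gives a cut $A^*$ with $as(A^*)+be(A^*)=\eta_1$. For any cut $A$, put
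$$G=\bigcup_k(A_k\cap A_k^*),\qquad W=\bigcup_k(A_k\cap A^*_{1-k}).$$

A point of $W$ and a point of $G$ lie on opposite sides of $A$ or of $A^*$. So $(W,G)$ is a cut, and (4) gives
$$b-\eta_0\le bQ(W^c)+(b-1)Q(G^c)+aP(G^c).$$
We have $G^c\setminus W=A_\bot\cup A^*_\bot$ and $P(G^c)\le s(A)+s(A^*)$. Therefore
$$Q(G^c)\le bQ(A_\bot)+bQ(A^*_\bot)+as(A)+as(A^*)+\eta_0.$$

The two cuts agree on $G$, so $e(A)\le Q(G^c)+e(A^*)-Q(A^*_\bot)$. Using $Q(A^*_\bot)\le e(A^*)$ and $b\ge1$, we obtain (3) with $\eta=\eta_0+\eta_1$. Inequality (2) follows as in (a). ∎

**Proof of Proposition 4.7.** By the second form of Lemma 2.1, it suffices to show that for all $k$ and $W$,
$$bQ_k(W)\le(b-1)Q_k(W^r)+aP_k(W^r). \tag{9}$$

*(a)* For $W\subset X_i$, put $w=Q(W|X_i)$, $v=Q(W^r|X_i)$ and $p=P(W^r|X_i)$. We claim that $w\le v/c+p$. There are three cases.

- If $U_i(W^r)=1$, then $p=1$.
- If $U_i(W)\le\frac12$ and $U_i(W^r)<1$, expansion gives $w\le2U_i(W)\le(v+p)/c$.
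- If $U_i(W)>\frac12$, let $G=X_i\setminus W^r$. Then $G^r$ misses $W$, so $U_i(G)\le U_i(G^r)<\frac12$. Expansion gives $cU_i(G)<\frac12$, and hence $1-p\le2U_i(G)<1/c$. Thus $w\le v\le v/c+1-1/c\le v/c+p$.

Multiplying the claim by $Q(X_i)$ gives
$$Q(W)\le Q(W^r\cap X_i)/c+R\,P(W^r\cap X_i).$$
For a general $W$, apply this to each $W\cap X_i$ of class $k$, sum, and multiply by $b$. Since $b/c=b-1$, the result is (9).

*(b)* Put $w=\bar Q_k(W)$, $v=\bar Q_k(W^r)$ and $p=P_k(W^r)/|Q_k|$. By (4), $\alpha\le1-w+Rp$. Hence
$$\xi\alpha v\le\xi v(1-w)+\xi Rp\le v-w+\xi Rp.$$
Dividing by $\xi\alpha$ gives (9).

For a Gaussian, we may assume $0<w\le v<1$, since the other cases are immediate. The Gaussian isoperimetric inequality (Borell, 1975) states that $\Phi^{-1}(v)\ge\Phi^{-1}(w)+r$, where $\Phi$ is the standard normal distribution function.

Since $\Phi(t)(1-\Phi(t))\le\frac12\exp(-t^2/2)$, the derivative of $\log\frac{\Phi}{1-\Phi}$ is at least $\sqrt{2/\pi}$. So $w(1-v)\le(1-\xi)v(1-w)$, which is $v-w\ge\xi v(1-w)$. ∎

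**Proof of Corollary 4.8.** By Corollary 4.4(a), the supremum is at most $\Lambda(0,0)$. If $s(A)=m(A)=0$, then $A_\bot$ is $(P+Q)$-null and $Q(A_k)\le\kappa\rho_k$. The closures of $A_0,A_1$ form a cut with the same masses, and they cover the support of $P+Q$. Each component lies in one of them. This defines a feasible labeling whose error is $e(A)$.

Conversely, a feasible labeling defines the cut $A_k=\bigcup_{j:y_j=k}V_j$. Take $\phi=u_{A_0}$ and $h(z)=\mathbf 1\{z>\Delta/2\}$. The latent point $k\Delta$ has source mass $\rho_k$ and target mass at most $\kappa\rho_k$. So (H1)–(H3) hold with $\mathcal E_S=\delta_1=\delta_2=0$, and $\mathcal E_T$ is the error of the labeling. ∎

**Proof of Theorem 6.1.**

*(a)* Replace each core by the set of points within distance $\Delta$ of it. The enlarged cores are at least $\Delta$ apart, and the nearest-core rule agrees with them. Let $A$ be the cut formed by their preimages, so that $\mathcal E_T\le e(A)$.

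A point in the same cell as a sample is mapped within $Lr=\Delta$ of that sample's image. So $Q(A_\bot)$ is at most the target mass of the cells with no target sample. By separation, each cell has a single label up to a $(P+Q)$-null set. So, almost surely, $s(A)$ is at most the source mass of the cells with no source sample.

For $n$ samples, the expected mass of the empty cells is $\sum_ip_i(1-p_i)^n\le N/n$. Taking expectations in (3) proves the bound.

*(b)* Rescale so that $r=4/3$, and let $J=\lfloor(N-1)/9\rfloor\ge N/18$. Place $J$ copies of $\{-4,\dots,4\}$ far apart on the line. Add a distant point $o$, and add unused points to reach a total of $N$. The point $o$ has label 0 and receives all mass not assigned below. Let $y_1,\dots,y_J$ be independent uniform bits. We use three random families, all with $3r$-separated classes.

*Target samples.* Let $u=\min\{1/J,\ b/(6n_T)\}$, $\ell=u/b$ and $w=u-3\ell\ge u/4$. In copy $j$:

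- the endpoints $-4$ and $4$ have labels 0 and 1, and each has source mass $u/a$;
- the center has label $y_j$ and target mass $w$;
- the three points between the center and the endpoint labeled $y_j$ have label $y_j$, and each has target mass $\ell$.

To verify Assumption 4.5, number the center and these three points $i=0,1,2,3$. Point $i$ sends $w+i\ell$ to the next point outward and matches the rest of its supply to itself. Each of the four points then receives exactly $b-1$ times its target mass. The endpoint receives $u$, which is $a$ times its source mass. At $o$ we have $Q(o)=1-Ju\le a-2Ju=aP(o)$. So the assumption holds with no deficit.

With probability at least $1-3\ell n_T\ge\frac12$, no target sample falls on the three light points of copy $j$. On that event the data have the same law for both values of $y_j$. So the center is misclassified with probability at least $\frac14$, and the expected error is at least $Ju/16$.

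*Source samples.* Let $u=\min\{1/J,\ a/(2n_S)\}$. Give the center of copy $j$ label $y_j$, target mass $u$ and source mass $u/a$. Then $Q\le aP$, so the assumption holds with no deficit. Each center is absent from the source sample with probability at least $\frac12$, and its label is then independent of the data. The expected error is at least $Ju/4$.

*Undelivered mass.* Give the first center label $y_1$, target mass $\eta$ and no source mass. Matching every point to itself leaves a deficit of $\eta$. The data are independent of $y_1$, so the expected error is at least $\eta/2$.

The worst-case expected error is therefore at least
$$\max\Big\{\frac1{16}\min\Big\{1,\frac{Jb}{6n_T}\Big\},\ \frac14\min\Big\{1,\frac{Ja}{2n_S}\Big\},\ \frac\eta2\Big\}.$$
Since $J\ge N/18$, this proves the claim. ∎
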